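# TURN: Transport Up to the Radius of the Noise in Gaussian-Affine Flow Decoding

Claude

*Autonomous unpublished manuscript*

## Abstract

Which pairings of seeds and samples can flow matching produce when noise is only ever removed? We study normalized Gaussian-affine flows with strictly increasing precision in dimension $d\ge3$. For every non-Gaussian target of finite variance, we determine the rearrangements of the seed that such flows can perform at vanishing precision. They are exactly the measure-preserving maps that keep its norm, and that are odd if the target is centrally symmetric. Consequently, every noise–data coupling that respects this symmetry lies within squared Wasserstein distance $O(\log(d(1+\lambda)))$ of the coupling of a flow, where $\lambda$ is the least directional variance of the target. This includes optimal transport. A conservation law for likelihood shows that the logarithm is necessary. For skewed targets, all norm-preserving rearrangements are reached without changing any state law of the standard schedule or its denoiser.

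## 1 Introduction

Flow matching turns an independent pair of noise and data into a deterministic decoder (Lipman et al., 2023). Every complete path delivers the correct target law. The path also decides which seed becomes which sample, and this pairing governs transport cost, inversion and the reuse of a seed across conditions. We ask which pairings the choice of path can produce.

All scalar schedules give one decoder, the heat-flow map of Kim & Milman (2012). It was conjectured to be the optimal transport map (Khrulkov et al., 2023), and in general it is not (Lavenant & Santambrogio, 2022). PROVER (Anonymous, 2027) studies matrix paths and isolates a further freedom: the Gaussian carrier can rotate while every state law stays fixed. That paper determines how rotation changes velocity risk. The missing step is its effect on the generated sample.

We prove that this finite-dimensional control reaches an infinite-dimensional group. Rotation at arbitrarily low precision can rearrange each sphere of seeds in any measure-preserving way, subject only to central symmetry. The radius cannot be changed at low precision. Since the radius is one coordinate out of $d$, flows of increasing precision come within a logarithm of every coupling, and we show that they can come no closer in general.

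**Two rotations make a twist.** Let the state in $\mathbb R^3$ have negative log-density $U(x_1)+(x_2^2+x_3^2)/2$. Turning the carrier in the plane $(1,j)$ moves particles along $V_j=x_j\partial_1-U'(x_1)\partial_j$. Their bracket is

$$[V_2,V_3]=U''(x_1)\,(x_3\partial_2-x_2\partial_3).\tag{1.1}$$

For a Gaussian state this is another rigid rotation. Otherwise its angle depends on position. The proof builds every rearrangement from this dependence.

**From one target to several reports.** A conditional model uses one path for all values of its side information, or *report*. That one path can rearrange the seeds of finitely many report values independently.

**From increasing precision to fixed state laws.** If the target has a nonzero third central moment, the standard schedule suffices. The control is then a skew matrix multiplying the ordinary score.

## 2 Reachable transports at increasing precision

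The argument has two steps. Lie brackets give all rearrangements within spheres, and an entropy inequality bounds the cost of leaving the radius fixed. The objects involved are:

| Object | Determined by | Meaning |
|---|---|---|
| $\mu_s$ | Report value $s$ | Conditional law of the target $H$ |
| $\Lambda_t,\ \Omega_t$ | Coefficient path | Precision and angular velocity of the carrier |
| $T_F^s$ | Path and report value | Decoder from seed to sample |
| $\pi_F^s$ | Decoder | Joint law of seed and sample |

Throughout, $d\ge3$, and $Z\sim\gamma=\mathcal N(0,I_d)$ has density $\varphi$ and is independent of $H$. Translating $H$ translates its decoder, so we center each target. We call it *symmetric* if $H$ and $-H$ have the same law.

An *increasing flow* is a smooth path $F=(A_t,B_t)_{0\le t\le1}$ from $(I,0)$ to $(0,I)$, with $A_t$ invertible for $t<1$, such that

$$A_tA_t^\top+B_tB_t^\top=I,\qquad \dot\Lambda_t\succ0\ \ (0<t<1),\qquad \Lambda_t=R_t^\top R_t,\quad R_t=A_t^{-1}B_t .$$

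This is the class in Theorem 2.1(iii) of PROVER. Let $\Phi_t^F$ be the solution map of the Bayes velocity $\mathbb E(\dot A_tZ+\dot B_tH\mid A_tZ+B_tH=\cdot)$. Put $T_F=\Phi_1^F$ and $\pi_F=\mathcal L(Z,T_F(Z))$. These exist for every $H\in L^2$ (section A.1).

Centered laws $\mu_1,\dots,\mu_n$ of finite variance are *regular* if none is Gaussian and, when $n\ge2$, each has a finite exponential moment and no two agree up to $h\mapsto\pm h$. Every single non-Gaussian law of finite variance is regular. Gaussian laws must be excluded because their decoders are linear, and matching laws because their decoders match.

### 2.1 The rearrangements that cost no precision

Let $\mathrm{Aut}(\gamma)$ be the group of invertible $\gamma$-preserving maps modulo null sets, with convergence in measure. A *$\tau$-modification* of $F$ is an increasing flow equal to $(A_tO^\top,B_t)$ on $[\tau,1]$ for a constant rotation $O$. On that interval it has the same state laws and velocity field as $F$.

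**Theorem 2.1 (Complete classification at vanishing precision).** *Let $\mu_1,\dots,\mu_n$ be regular, let $F$ be an increasing flow, and let $g_1,\dots,g_n\in\mathrm{Aut}(\gamma)$. The following are equivalent:*

*(i) for each $s$, $|g_s(z)|=|z|$ almost everywhere, and $g_s$ is odd if $\mu_s$ is symmetric;*

*(ii) there are $\tau_k\to0$ and $\tau_k$-modifications $F_k$ of $F$ such that $\Phi^{F_k,s}_{\tau_k}\to g_s$ in measure for each $s$.*

*In that case $T^s_{F_k}\to T_F^s\circ g_s$ in $L^2(\gamma)$ for each $s$.*

To see the control, replace $A_t$ by $A_tO_t^\top$, where $\dot O=O\Omega$, $O_0=I$ and $\Omega$ is skew. The precision is unchanged. Let $p_R$ be the density of $Z+RH$, and let $m_R,C_R$ be the posterior mean and covariance of $H$. Conditioning the derivative of the whitened state $O^\top Z+RH$ gives

$$\dot x=\dot R\,m_R(x)+\Omega\,\nabla\log p_R(x).\tag{2.1}$$

Along every solution,

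$$\frac{d}{dt}\log p_{R_t}(x_t)=-\tfrac12\operatorname{tr}\{\dot\Lambda_tC_{R_t}(x_t)\}.\tag{2.2}$$

Rotation does not appear on the right, and this gives necessity. For sufficiency we hold $R$ near a small matrix of rank one and iterate the bracket (1.1). The iterated brackets separate any two points, except antipodal points of a symmetric target (sections A.3 and A.4).

### 2.2 Every coupling up to a logarithm

A coupling of $\gamma$ and $\mu$ is *compatible* if $\mu$ is not symmetric, or if the coupling is invariant under $(z,h)\mapsto(-z,-h)$. Every $\pi_F$ is compatible. We compare couplings by the distance $W_2$ on $\mathbb R^{2d}$, which can be of order $\sqrt d$ for data with unit-scale coordinates.

**Theorem 2.2 (Reachability of couplings).** *Let $\mu_1,\dots,\mu_n$ be regular, with variances at most $\lambda$ along some common unit vector. For any compatible couplings $\pi_1,\dots,\pi_n$, one increasing flow $F$ satisfies*

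$$W_2(\pi_F^s,\pi_s)\le\sqrt{\log\{d(1+\lambda)\}}+3\qquad(1\le s\le n).\tag{2.3}$$

For one target this needs no density, smoothness or convexity. The proof starts from a flow that decodes the last coordinate last. Its output, blurred by one unit in that coordinate, reveals only logarithmic information about the seed radius. Talagrand's inequality turns this information into distance (section A.6).

**Theorem 2.3 (The logarithm is necessary).** *Let $\mu$ be the law of $d\cdot Y$, where $Y$ has density proportional to $\exp(-|y|^2/2-\frac12\sin y_1)$. This law, which we leave uncentered, is log-concave, has no center of symmetry, and allows $\lambda=d^2$. Every increasing flow satisfies*

$$\bigl|\,|T_F(z)/d|^2-|z|^2\bigr|\le3\quad\text{almost everywhere}.\tag{2.4}$$

*For all large $d$, some coupling $\pi$ of $\gamma$ and $\mu$ has $W_2^2(\pi_F,\pi)\ge\frac16\log d$ for every increasing flow.*

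### 2.3 A counterpart at fixed state laws

For smooth skew $\Omega$ with compact support in $(0,1)$, let

$$F_\Omega=\bigl(\cos(\pi t/2)\,O_t^\top,\ \sin(\pi t/2)\,I\bigr),\qquad\dot O=O\Omega,\quad O_0=I .$$

This is PROVER's direction family over the scalar precision curve, with no bound on speed. Its members have identical state laws and use the same denoiser. Write $T_0$ for the standard decoder, obtained at $\Omega=0$.

**Theorem 2.4 (Reachability on the standard schedule).** *Suppose $\mathbb E|H|^3<\infty$ and $\mathbb E(v\cdot H)^3\ne0$ for some $v$.*

*(a) For every norm-preserving $g\in\mathrm{Aut}(\gamma)$ there are $\Omega_k$ supported in $(0,1/k)$ with $T_{F_{\Omega_k}}\to T_0\circ g$ in $L^2(\gamma)$.*

*(b) If $T_0$ is $L$-Lipschitz, every coupling $\pi$ of $\gamma$ and $\mu$ satisfies*

$$\inf_\Omega W_2(\pi_{F_\Omega},\pi)\le\sqrt{\log(1+L^2)}+2 .$$

If $d\mu/d\gamma$ is log-concave, one can take $L=1$ (Kim & Milman, 2012). The distance is then below $3$ in every dimension.

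## 3 Consequences for transport and report choice

**Near-optimal transport from independent pairs.** Products of the example of Lavenant & Santambrogio make the root-mean-square displacement of the standard decoder exceed the optimum by order $\sqrt d$. Matrix paths reduce the excess to order $\sqrt{\log d}$.

**Corollary 3.1.** *Let $\mu$ be any law of finite variance, and let $\lambda$ be the least eigenvalue of its covariance. Some increasing flow satisfies*

$$\|T_F(Z)-Z\|_{L^2}\le W_2(\gamma,\mu)+\delta,\qquad\delta=\sqrt2\,\bigl(\sqrt{\log\{d(1+\lambda)\}}+3\bigr).$$

For Gaussian $\mu$ the standard decoder is optimal. Otherwise the optimal coupling is unique, hence compatible, and Theorem 2.2 applies. Root-mean-square displacement is a $\sqrt2$-Lipschitz function of the coupling.

**Displacement does not inherit the risk order.** Take two finite-valued reports whose centered conditional laws are together regular, with $\lambda$ as in Theorem 2.2. Independent couplings have displacement $c_0=(d+\mathbb E|H|^2)^{1/2}$ under either report. Theorem 2.2 can give one report nearly optimal couplings and the other nearly independent ones. If both optimal displacements are below $c_0-2\delta$, each report therefore has the smaller displacement on some increasing flow. This holds even when one report is a garbling of the other.

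**A shared seed need carry only its radius.** For two regular conditions, take $g_1$ to be the identity and let $g_2$ approximate a fresh uniform draw on each sphere (section A.6). In the limit, their samples from a common seed are independent given $|Z|$.

## 4 Related work

PROVER supplies the path class, the carrier rotation, and the observation that the carrier need not return to its initial orientation. Its reachability theorem prescribes a precision and a loss metric at one time, and its endpoint result concerns the target law. Skew score drifts are classical in nonreversible sampling (Hwang et al., 2005) and are part of the gauge freedom of diffusion models (Horvat & Pfister, 2024). Liu et al. (2026) optimize matrix schedules.

Tanana (2021) and Lavenant & Santambrogio (2022) separate heat-flow maps from optimal transport. Hertrich et al. (2025) do so for rectified flows. Corollary 3.1 is a positive result for every target of finite variance once the path may be chosen.

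Approximating maps through Lie brackets is an established method (Agrachev & Sarychev, 2022), with recent volume-preserving and Hamiltonian versions (Agrachev & Kazandjian, 2026; Kazandjian et al., 2025). Abdelgalil & Georgiou (2024) compute the holonomy of optimal transport among Gaussians. Here an arbitrary data law dictates the control fields, and monotone precision imposes (2.2).

Three tools come from elsewhere. Seeking a module over functions inside a Lie algebra is the strategy of Kaliman & Kutzschebauch (2010). Approximation by smoothed exchanges of cells follows Brenier & Gangbo (2003). The passage from coordinate triples to whole spheres uses Kittrell & Tsankov (2010).

## 5 Conclusion

At vanishing precision, the radius and central symmetry are the only constraints on how a flow can rearrange its seeds. Over a complete increasing flow the radius costs a logarithm, and that order is attained. The results assume the exact denoiser and give no bound on rotation speed. We have not settled dimension two, unskewed targets on a fixed schedule, or whether the optimal map itself is always a limit of increasing decoders.

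## A Proofs of reachability and its limits

We repeatedly use a consequence of Lusin's theorem. If $X_k\to X$ in probability and their laws converge in total variation, then $T(X_k)\to T(X)$ in probability for every measurable $T$.

### A.1 The control system

**Lemma A.1.** *Let $R_t$ be continuous and piecewise smooth on a compact interval, with $R_0=0$, and let $\Omega_t$ be piecewise continuous and skew.*

*(a) Equation (2.1) defines measure isomorphisms from $\gamma$ to $p_{R_t}dx$, and (2.2) holds.*

*(b) These maps depend continuously, in measure, on $(\dot R,\Omega)\in L^1$.*

*(c) On an interval where $\Omega=0$, the $L^2$ displacement is at most $\|H\|_{L^2}\int\|\dot R\|_{\rm op}dt$.*

*Proof.* The functions $p_R>0$ and $m_R$, with all their $x$-derivatives, are jointly continuous in $(R,x)$. Differentiation gives

$$\nabla\log p_R=Rm_R-x,\qquad\nabla m_R=C_RR^\top,\qquad\partial_tp_R=-\operatorname{div}(p_R\dot Rm_R).$$

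Skew-symmetry gives $\operatorname{div}(\Omega\nabla p_R)=0$. Thus $p_{R_t}$ solves the continuity equation for (2.1), whose velocity is locally Lipschitz and integrable against $p_{R_t}dx\,dt$. Under these conditions almost every trajectory exists on the whole interval, and the flow carries the initial law to $p_{R_t}$ (Ambrosio et al., 2008, Proposition 8.1.8). Reversing time gives the inverse. The velocity has divergence $\operatorname{tr}(\dot RC_RR^\top)$, which proves (2.2). Gronwall's inequality near each trajectory gives (b), and conditional Jensen gives (c). □

For an increasing flow, Jensen also bounds the Bayes velocity in $L^2$ uniformly in $t$. Hence $\Phi^F_t$ converges almost everywhere and in $L^2$ as $t\to1$, and the limit $T_F$ has law $\mu$.

*Proof of Theorem 2.1, (ii) implies (i).* A symmetric target has an odd velocity field, so its $g_s$ is odd. Since $\dot\Lambda\succeq0$ and $\mathbb EC_R\preceq\operatorname{Cov}H$, equation (2.2) gives, for any $\tau$-modification,

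$$\mathbb E\bigl|\log p_{R_\tau}(x_\tau)-\log\varphi(Z)\bigr|\le\tfrac12\operatorname{tr}(\Lambda_\tau\operatorname{Cov}H).$$

Here $\Lambda_\tau$ is the precision of $F$ and tends to zero. Also $p_R\to\varphi$ uniformly as $R\to0$, and $|x_\tau|-|\Phi_\tau|\to0$ in probability. Therefore $\varphi(g_sZ)=\varphi(Z)$. □

### A.2 Inserting a rearrangement

For a $\tau$-modification $F'$ of $F$, put $h(F',F)=(\Phi^F_\tau)^{-1}\Phi^{F'}_\tau\in\mathrm{Aut}(\gamma)^n$. Then

$$T_{F'}=T_F\circ h(F',F),\qquad h(F'',F)=h(F',F)\,h(F'',F').$$

Since $\Phi^F_\tau$ tends to the identity as $\tau\to0$, condition (ii) says that $h(F_k,F)\to g$. This proves the last assertion of Theorem 2.1.

Call $g$ *insertable* if (ii) holds for every $F$. Insertable tuples form a closed semigroup, so those whose inverse is also insertable form a closed group $\mathcal G_\uparrow$. Define $\mathcal G_0$ in the same way within the family $F_\Omega$, where a modification adds a control supported before the existing one.

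Let $\mathcal G(R)$ be the closed group generated by the flows of $\Omega\nabla\log p_R$, for constant $\Omega$, acting simultaneously for all $n$ targets. These flows are complete because the level sets of $p_R$ are compact.

**Lemma A.2.** *Let $r_k\downarrow0$, and suppose $g^{(k)}\in\mathcal G(R_k)$ converges in $\gamma$-measure to $g\in\mathrm{Aut}(\gamma)^n$. If $R_k=r_ke_1e_1^\top$, then $g$ is insertable. If $R_k=r_kI$, it is insertable within the family $F_\Omega$.*

*Proof.* We may take each $g^{(k)}$ to be a finite product of flows.

In the first case, fix $F$ and a small $\tau$, and then a large $k$. Move $R$ linearly from $0$ to $R_k$, and hold it there while a piecewise constant $\Omega$ performs $g^{(k)}$. By Lemma A.1(c), the resulting map is close to $g$. Add $\eta tI$ to these two legs. For small $\eta>0$ the map changes little, precision increases strictly, and the legs end at a diagonal matrix $P$ with $0\prec P^2\prec\Lambda_\tau$.

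The determinant of the original $R_t$ is nonzero on $(0,1)$ and positive near $1$. Hence $R_\tau=e^\Theta\Lambda_\tau^{1/2}$ with $\Theta$ skew and $\|\Theta\|_{\rm op}\le\pi$. Join $P$ to $R_\tau$ by

$$b\mapsto e^{b\Theta}\{(1-b)P^2+b\Lambda_\tau\}^{1/2},\qquad0\le b\le1 .$$

Precision increases strictly on this leg. The square root is operator monotone, so the length of the leg is at most $(d+\pi)\|R_\tau\|_{\rm op}$, and it moves particles little.

Run the three legs on $[0,\tau]$, and then follow $F$. Near each corner, smooth the precision and the orthogonal polar factor separately. Both one-sided precision derivatives are positive definite, so local mollification keeps $\dot\Lambda\succ0$. Smooth $\Omega$ as well. By Lemma A.1(b) these changes have little effect. With $\widetilde R$ the resulting curve, set

$$J_t=A_t(I+R_tR_t^\top)^{1/2}(I+\widetilde R_t\widetilde R_t^\top)^{-1/2},\qquad F'=(J_tO_t^\top,\ J_t\widetilde R_t).$$

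The matrix $A_t(I+R_tR_t^\top)^{1/2}$ is orthogonal, so $F'$ is normalized. It is a $2\tau$-modification whose solution map at time $2\tau$ is close to $g$.

In the second case, perform $g^{(k)}$ during an interval of length $\eta$ at the time when $R_t=r_kI$. After rescaling that interval to unit length, Lemma A.1(b) applies as $\eta\to0$. Then smooth $\Omega$. □

### A.3 Brackets and multipliers

Let $M$ be a manifold with a smooth positive probability density, and let $\mathcal G$ be a closed group of its measure automorphisms. Fix an open set of full measure. A smooth measure-preserving vector field on it is *attainable* if each of its time-$t$ maps is, on its domain, a limit in measure of elements of $\mathcal G$. The flow of a complete attainable field lies in $\mathcal G$.

**Lemma A.3.** *Attainable fields form a Lie algebra closed under $C^\infty_{\rm loc}$ limits.*

*Proof.* Consider the partial measure-preserving injections that are limits in measure of elements of $\mathcal G$. By Lusin's theorem they are closed under composition. They also contain any such injection that is an almost everywhere limit of them. The product formulas for the flows of $V+W$ and $[V,W]$ converge at each point in the domain of the limiting flow. So do the flows of a convergent sequence of fields. □

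For a density proportional to $e^{-E}$ on $\mathbb R^d$, put $X_f=\nabla f\times\nabla E$, computed in the first three coordinates, and $\{f,k\}=X_fk$. The field $X_f$ preserves $E$ and volume, and $[X_f,X_k]=X_{\{f,k\}}$. Affine functions $f$ give fields of the form $\Omega\nabla E$.

Now let $M$ consist of $n$ copies of $\mathbb R^d$. Write

$$a=x_1,\qquad x_2+ix_3=\sqrt q\,e^{i\theta},\qquad y=(x_4,\dots,x_d).$$

On copy $s$ take $E=w+|y|^2/2$, where $w=U_s(a)+q/2$ and $U_s$ is analytic and tends to $+\infty$ at both ends. Assume that $\mathcal G$ contains the simultaneous flows of all fields $\Omega\nabla E$. Let a prime denote $\partial_a$ at fixed $(w,\theta,y)$. On $\{q>0\}$,

$$\{\xi e^{ik\theta},\chi e^{il\theta}\}=i(l\xi'\chi-k\xi\chi')\,e^{i(k+l)\theta}\tag{A.1}$$

for functions $\xi,\chi$ on $\mathcal N=\{(s,a,q,y):q>0\}$.

Let $\mathfrak h$ be the complex span of the real $f$ for which $X_f$ is attainable on $\{q>0\}$. A smooth real function $\alpha$ on $\mathcal N$ is a *multiplier* if $\xi e^{i\theta}\in\mathfrak h$ implies $\alpha\xi e^{i\theta}\in\mathfrak h$. Multipliers form a unital algebra closed in $C^\infty_{\rm loc}$. By polynomial approximation, any smooth function of finitely many multipliers is a multiplier.

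**Lemma A.4.** *If a real $\Psi\in\mathfrak h$ is independent of $\theta$, then $\Psi'$ is a multiplier. If $\alpha,\beta$ are multipliers, then $(q\alpha)'\in\mathfrak h$, and $\mathcal L\alpha=(q\alpha)''$ and $q\alpha'\beta'$ are multipliers.*

*Proof.* We have $\sqrt qe^{\pm i\theta}\in\mathfrak h$. By (A.1),

$$\{\Psi,\xi e^{i\theta}\}=i\Psi'\xi e^{i\theta},\qquad\{\alpha\sqrt qe^{i\theta},\sqrt qe^{-i\theta}\}=-i(q\alpha)'.$$

Finally, $2q\alpha'\beta'=\mathcal L(\alpha\beta)-\alpha\mathcal L\beta-\beta\mathcal L\alpha+\alpha\beta\mathcal L1$. □

Some copies with even $U_s$ may be *marked*. Let $\iota$ be $x\mapsto-x$ on marked copies and the identity on the others. It also acts on $\mathcal N$.

**Lemma A.5 (Localization).** *Let $\mathcal B$ be a set of $\iota$-invariant multipliers. Suppose each copy has a dense open set of values $a\ne0$ over which every $P\in\mathcal N$ has two properties: $\mathcal B$ contains local coordinates at $P$, and $\mathcal B$ separates $P$ from each point outside $\{P,\iota P\}$.*

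*Let $f$ be smooth and compactly supported in one copy, odd if that copy is marked, with support avoiding the critical levels of $w$. Then the flow of $X_f$, extended by the identity to the other copies, lies in $\mathcal G$.*

*Proof.* Call the points in the hypothesis good. Around one of them take a small box $\mathcal N_0=J\times B$ of good points in the coordinates $(a;w,y)$. We may assume it is embedded by a tuple $c$ from $\mathcal B$ and, on a marked copy, is disjoint from $\iota\mathcal N_0$.

*Local multipliers.* Let $\alpha\in C_c^\infty(\mathcal N_0)$, and write $\alpha=\widehat\alpha\circ c$ on $\mathcal N_0$ with $\widehat\alpha$ smooth. Let $K\subset\mathcal N$ be compact. By compactness, finitely many members of $\mathcal B$ map $\operatorname{supp}\alpha$ and $K\setminus(\mathcal N_0\cup\iota\mathcal N_0)$ to disjoint compact sets. Some smooth function of these members is $1$ on the first set and $0$ on the second. Its product with $\widehat\alpha\circ c$ is a multiplier that agrees on $K$ with the $\iota$-invariant extension of $\alpha$. Exhausting $\mathcal N$ shows that this extension is a multiplier.

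*Local Hamiltonians.* Put $f^\iota=f-f\circ\iota$ on a marked copy, and $f^\iota=f$ otherwise. The functions $f\in C_c^\infty(\mathcal N_0\times\mathbb T)$ with $f^\iota\in\mathfrak h$ form a Lie algebra. By the previous step it contains every $\xi e^{\pm i\theta}$ with $\xi\in C_c^\infty(\mathcal N_0)$. If $\chi\in C_c^\infty(\mathcal N_0)$ equals $1$ near $\operatorname{supp}\xi$, then

$$\{a\xi e^{ik\theta},\chi e^{i\theta}\}-\{\xi e^{ik\theta},a\chi e^{i\theta}\}=i(k+1)\xi e^{i(k+1)\theta},\qquad\{\xi e^{-i\theta},\chi e^{i\theta}\}=i\xi'.$$

Induction, conjugation and Fourier expansion give every $f$ with $\int f\,da\,d\theta\equiv0$. A general $f$ acquires this property after a correction supported over an arbitrarily thin subinterval of $J$ that misses its support. The correction changes the flow only on a set of small measure. Hence $X_{f^\iota}$ is attainable for every real $f\in C_c^\infty(\mathcal N_0\times\mathbb T)$.

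*Moving the support.* At fixed $y$, the fields $X_{x_1},X_{x_2},X_{x_3}$ span the tangent planes of each regular level surface of $w$. Their flows therefore act transitively on each component, and each component contains a good point. These flows lie in $\mathcal G$, preserve the bracket and commute with $\iota$. Conjugating by them gives the local conclusion near every point of a regular level. A partition of unity completes the proof, since an odd $f$ equals $(f/2)^\iota$. □

### A.4 Separation by the score

Let the targets be regular, and mark the symmetric ones. There is a unit vector $v$ such that each projection $v\cdot H_s$ is non-Gaussian, is symmetric only if $\mu_s$ is, and differs in law from $\pm v\cdot H_{s'}$ for $s'\ne s$. For $n=1$ this follows from the Cramér–Wold theorem. For $n\ge2$ the laws are determined by their moments, so each condition fails only within a proper algebraic set. Choose coordinates with $v=e_1$.

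At $R=re_1e_1^\top$ we are in the setting of section A.3, with $\mathcal G=\mathcal G(R)$ and $U_s=-\log(\sqrt{2\pi}\,p_s)$. Here $p_s$ is the density of $Z_1+r\,e_1\cdot H_s$.

**Lemma A.6.** *For all but countably many $r>0$, the hypothesis of Lemma A.5 holds over $\{a:U_s'''(a)\ne0\}$.*

*Proof. Simple zeros.* The density $\omega(x,t)$ of $e_1\cdot H_s+\sqrt tZ_1$ extends holomorphically to $\mathbb C\times\{\operatorname{Re}t>0\}$ and satisfies $2\omega_t=\omega_{xx}$. For real $t$ it has order at most two in $x$ and is not Gaussian. By Hadamard's theorem it has a zero.

The analytic set $\{\omega=\omega_x=0\}$ is discrete. Otherwise, since no $\omega(\cdot,t)$ vanishes identically, near a generic point of this set $\omega$ is $(x-\zeta(t))^k$ times a nonvanishing function, with $k\ge2$. Then $\omega_{xx}$ vanishes to order exactly $k-2$ and $\omega_t$ to order at least $k-1$, a contradiction. So outside a countable set of $r$, every $p_s$ has a simple complex zero. Fix such an $r$.

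*Coordinates.* Put $u=U''$, which is analytic and nonconstant on each copy. Let $\mathcal A$ be the smallest unital algebra closed under $\mathcal L$. It consists of $\iota$-invariant analytic multipliers depending only on $(s,a,q)$. It contains $u=-\mathcal L1/2$ and $qu'^2$, and it is preserved by $\alpha\mapsto qu'\alpha'$.

By Lemma A.4, $X_{U'}=u\partial_\theta$ is attainable. For $j\ge4$ so is

$$[x_j\partial_1-U'\partial_j,\ u\partial_\theta]=x_ju'\partial_\theta=X_{x_ju}.$$

Thus $x_ju'$ is a multiplier. Let $\mathcal B$ consist of these functions and $\mathcal A$. Where $u'\ne0$, the functions $u$, $qu'^2$ and $x_ju'$ are local coordinates. On a marked copy $u'(0)=0$, so $a=0$ is excluded there. On the other copies we simply omit it.

*Separation.* Suppose $\mathcal B$ takes equal values at $P$ and $\widetilde P$, with $u'(P)\ne0$. Equality of $qu'^2$ gives $u'(\widetilde P)\ne0$. Restrict to the curves of constant $(w,y)$ through the two points, using tildes on the second. Both curves have $u$ as a local coordinate.

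For $\alpha\in\mathcal A$, each derivative $d^k\alpha/du^k$ is an element of $\mathcal A$ divided by a power of $qu'^2$. All these derivatives therefore agree at the two points. By analyticity, $\alpha=\widetilde\alpha\circ\sigma$ locally, where $\sigma=\widetilde u^{-1}\circ u$.

Taking $\alpha=qu'^2$ gives $\widetilde q\circ\sigma=q\sigma'^2$, and hence $\widetilde q'\circ\sigma=q'\sigma'+2q\sigma''$. Taking $\alpha=\mathcal Lu-u\mathcal L1=qu''+2q'u'$ then gives

$$0=\widetilde\alpha\circ\sigma-\alpha=3q\sigma''\,(\widetilde u'\circ\sigma).$$

So $\sigma(a)=ca+b$. Since $q=2(w-U)$, we get $\widetilde U(ca+b)=c^2U(a)+\text{const}$, first locally and then on $\mathbb R$.

The logarithmic derivatives of the densities are meromorphic. Comparing their residues at a simple zero of each shows that $c^2$ and $c^{-2}$ are integers. Hence $c=\pm1$. Normalization and centering give $b=0$ and $\widetilde p(ca)=p(a)$. Gaussian convolution is injective, so our choice of $v$ forces the two copies to coincide, with $c=-1$ only on a marked copy. The functions $x_ju'$ now give $\widetilde y=cy$. Thus $\widetilde P\in\{P,\iota P\}$. □

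### A.5 From Hamiltonian flows to all rearrangements

**Lemma A.7.** *Let a closed subgroup of $\mathrm{Aut}(\gamma)$ contain the flow of $\nabla f\times z$ in each coordinate triple $(1,2,j)$, for every $f\in C_c^\infty$ supported away from $\{z_1=z_2=z_j=0\}$. Then it contains every norm-preserving automorphism. If only odd $f$ are allowed, it contains every odd norm-preserving automorphism.*

*Proof.* Let $D=\mathbb R^d$ in the first case. In the second, let $D$ be $D_1=\{z_1>0\}$ or $D_2=\{z_2>0\}$, and extend maps of $D$ oddly.

*One triple.* Use normalized height and longitude on the spheres of the triple. Up to null sets, $D$ is the product of a rectangle with uniform measure and a parameter space. The parameters are the radius of the triple and the other coordinates. By approximating indicators, we can apply any compactly supported Hamiltonian flow of the rectangle over any Borel set of parameters.

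Such flows approximate the half-turn of a subrectangle. Indeed, on $(-1,1)^2$ the level curves of $\cos(\pi b_1/2)\cos(\pi b_2/2)$ are closed and centrally symmetric. A suitable function of this Hamiltonian has half-period one outside a set of small area. Half-turns exchange adjacent cells of a grid, so their products permute the cells arbitrarily. On fine grids these products approximate every automorphism of the rectangle. Approximating the dependence on parameters by step functions, we obtain the group $K_j$ of all parameter-preserving automorphisms of $D$.

*All triples.* A set invariant under every $K_j$ has an indicator annihilated, as a distribution on $D$, by the rotation fields of each triple and by their brackets. It is therefore radial.

Choose a countable dense subgroup of each $K_j$. Let $\mathcal R_j$ be its orbit relation, and let $\mathcal R$ be the join of these relations. The *full group* $[\mathcal R_j]$ consists of the automorphisms that keep almost every point in its class, and it lies in $K_j$. Kittrell & Tsankov (2010, Theorem 4.7) prove that the full groups of countable measure-preserving relations generate a uniformly dense subgroup of the full group of their join. So we obtain $[\mathcal R]$.

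Two sets with equal conditional measure given $|z|$ can be matched within $\mathcal R$. To see this, take a maximal partial matching. The $\mathcal R$-saturation of one remainder is radial and misses the other remainder, so both are null. Applying this to a finite partition and its image shows that $[\mathcal R]$ is dense among the norm-preserving automorphisms of $D$.

*Odd maps.* Let $g$ be odd and norm-preserving. Choose a set $\Sigma$, invariant under $z\mapsto-z$ and under $z_1\mapsto-z_1$, such that $D_1\cap\Sigma$ and $D_1\setminus gD_1$ have equal conditional measure given $|z|$. Let $h$ change the sign of $z_1$ on $\Sigma$ and fix its complement. It is odd and preserves $D_2$. Let $k$ be odd and norm-preserving, preserve $D_1$, and carry $D_1\cap\Sigma$ to $D_1\setminus gD_1$. Then $khD_1=gD_1$. Thus $k$, $h$ and $(kh)^{-1}g$ all lie in the group. □

*Proof of Theorem 2.1, (i) implies (ii).* Fix a copy $s$ and a function $f$ as in Lemma A.7, odd if the copy is marked. Let $r\to0$ through values allowed by Lemma A.6. Then $p_s$ converges uniformly to the Gaussian density, and $U_s\to a^2/2$ in $C^\infty_{\rm loc}$. The critical values of $U_s$ below any fixed bound therefore tend to zero. Meanwhile $w$ stays in a compact subset of $(0,\infty)$ on $\operatorname{supp}f$.

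So Lemma A.5 applies for small $r$, and the flows it provides converge to the flow of $\nabla f\times z$. By Lemma A.2 that flow, with the identity on the other copies, lies in $\mathcal G_\uparrow$. The same argument applies to every triple $(1,2,j)$. Apply Lemma A.7 to each copy and multiply. □

*Proof of Theorem 2.4(a).* Put $E_r=-\log p_{rI}$ and $P(x)=\mathbb E(H\cdot x)^3/6$, a nonzero cubic form. Taylor's formula and dominated convergence give

$$E_r=Q_r-r^3P+o(r^3)\quad\text{in }C^\infty_{\rm loc},$$

where $Q_r$ is a polynomial of degree at most two with $\nabla Q_r\to x$. The fields $\Omega\nabla E_r$ converge to $\Omega x$, so Lemma A.2 gives $SO(d)\subset\mathcal G_0$.

For the energy $E_r$ we have $\{x_2,x_3\}=-\partial_1E_r$, and $\partial_1Q_r$ is affine. Hence the flow with Hamiltonian $r^{-3}\partial_1(Q_r-E_r)$ lies in $\mathcal G(rI)$. In the limit, the flow of $\nabla(\partial_1P)\times x$ lies in $\mathcal G_0$.

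This holds in every oriented orthonormal frame. After conjugating by rotations and using Lemma A.3, we may replace $P$ by any element of the span of its rotates. Cubic forms split into two inequivalent irreducible $SO(d)$-modules: the harmonic cubics, and $|x|^2$ times the linear forms. The span therefore contains one of the two families

$$\bigl\{x_1^3-\tfrac32x_1q,\ \ x_j(x_1^2-x_2^2)\bigr\}\qquad\text{or}\qquad\bigl\{x_1|x|^2,\ \ x_j|x|^2\bigr\},\qquad j\ge4 .$$

Apply section A.3 to $\mathcal G_0$, with $U=a^2/2$ and no marked copy. Functions of $(w,y)$ generate the zero field. Differentiating either family therefore puts $a^2$ and $ax_j$ in $\mathfrak h$. By Lemma A.4 the functions $a$, $x_j$ and $q=qa'^2$ are multipliers. They are global coordinates on $\mathcal N$, so Lemma A.5 applies. Rotations give the other triples, and Lemma A.7 completes the proof. □

### A.6 The information in the radius

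Any coupling of $\gamma$ with itself that preserves the norm is a weak limit of laws $\mathcal L(Z,gZ)$ with $g$ norm-preserving. To see this, partition $\mathbb R^d$ into narrow cones. On each sphere, cut the source and target cones into pieces with the masses that the coupling assigns to pairs of cones, and match the pieces measurably. If the coupling is invariant under a joint change of sign, choose cones and pieces in antipodal pairs. Then $g$ is odd.

**Lemma A.8.** *Let $T$ carry $\gamma$ to $\mu$, and be odd if $\mu$ is symmetric. Let $Y$ be jointly distributed with $Z^0\sim\gamma$, and put*

$$\mathcal I=I(|Z^0|;Y),\qquad\mathcal E=\mathbb E\bigl|T(Z^0)-\mathbb E(T(Z^0)\mid Y)\bigr|^2 .$$

*For every compatible $\pi$, the infimum over maps $g$ satisfying Theorem 2.1(i) obeys*

$$\inf_gW_2^2\bigl(\mathcal L(Z,T(gZ)),\pi\bigr)\le(\sqrt{2\mathcal I}+\sqrt2)^2+2\mathcal E .$$

*Proof.* Draw $H$ from the conditional law of $T(Z^0)$ given $Y$, independently of $Z^0$ given $Y$. Then $H\sim\mu$ and $\mathbb E|H-T(Z^0)|^2=2\mathcal E$. Draw $Z^1$ from $\pi(\cdot\mid H)$. Data processing gives $I(|Z^0|;Z^1)\le\mathcal I$.

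Talagrand (1996) proves $W_2^2(\nu,\gamma)\le2\,\mathrm{KL}(\nu\|\gamma)$. Applied conditionally on $|Z^0|$, this gives $Z^2\sim\gamma$, independent of $|Z^0|$, with $\mathbb E|Z^1-Z^2|^2\le2\mathcal I$. Put $Z^3=|Z^0|Z^2/|Z^2|$. Then $Z^3\sim\gamma$ and

$$\mathbb E|Z^3-Z^2|^2=2\operatorname{Var}|Z|\le2 .$$

The pair $(Z^3,T(Z^0))$ is therefore within the stated squared distance of $(Z^1,H)\sim\pi$, and $|Z^3|=|Z^0|$.

For symmetric $\mu$, average the law of $(Z^3,Z^0)$ with its reflection. Convexity of $W_2^2$ preserves the bound. Finally approximate this law by $\mathcal L(Z,gZ)$. The marginals are fixed, so Lusin's theorem gives convergence in $W_2$ after applying $T$. □

*Proof of Theorem 2.2.* Let $e_d$ be the common direction. Take $R=\operatorname{diag}(rI_{d-1},r')$. First raise $r$ from $0$ to $\rho$ with $r'=0$. Then raise $r'$ to $\rho$. Finally let $r=r'\to\infty$ along the standard schedule.

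In the first stage the coordinates $x_{<d}$ evolve autonomously, and in the second they are constant. In the third, $d(x/r)/dr=(rm_R-x)/r^2$ has $L^2$ norm at most $\sqrt d/r^2$. So the first $d-1$ output coordinates are within $\sqrt d/\rho$ of a function of $z_{<d}$ in $L^2$. Tilt the first two stages slightly so that both entries increase, and smooth the corners. By Lemma A.1(b), for any $\varepsilon>0$ we obtain an increasing flow $F$ for which this error is at most $\varepsilon$ for every $s$.

Apply Lemma A.8 to $T=T_F^s$ and $Y=(Z^0_{<d},\,T(Z^0)_d+G)$, where $G$ is an independent standard normal. Then $\mathcal E\le1+\varepsilon^2$. Write $\mathsf h$ for differential entropy and $\ell=\log\{d(1+\lambda)\}$. The chain rule gives

$$\mathcal I\le\mathsf h(\chi_d^2)-\mathsf h(\chi_1^2)+\tfrac12\log(1+\lambda)\le\tfrac12\ell+1,$$

because $\mathsf h(\chi^2_d)\le\frac12\log(4\pi ed)<\frac12\log d+1.77$ and $\mathsf h(\chi_1^2)>0.78$. Since $\ell>1$, for small $\varepsilon$ we have

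$$(\sqrt{\ell+2}+\sqrt2)^2+2+2\varepsilon^2<(\sqrt\ell+3)^2 .$$

Choose each $g_s$ so that this strict bound holds, and apply Theorem 2.1 to the tuple. □

*Proof of Theorem 2.4(b).* Use Lemma A.8 with $T=T_0$ and $Y=(Z^0/|Z^0|,\ |Z^0|+G/L)$. Then $\mathcal E\le1$ and $2\mathcal I\le\log(1+L^2)$. Part (a) and the inequality $(b+\sqrt2)^2+2\le(b+2)^2$ for $b\ge0$ give the claim. □

### A.7 The lower bound

*Proof of Theorem 2.3.* A center of symmetry $c$ of $b^2/2+\frac12\sin b$ would make its first and third derivatives vanish. That requires both $\cos c=0$ and $c=0$. So $\mu$ has no center of symmetry.

*Conservation of likelihood.* Let $f$ be the density of $\mu$, and put $\Gamma_\pm=d^{-2}(I\pm\frac12e_1e_1^\top)$. The Hessian of the negative log-posterior lies between $\Lambda+\Gamma_-$ and $\Lambda+\Gamma_+$. The Cramér–Rao inequality and the variance inequality of Brascamp & Lieb (1976) give

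$$(\Lambda+\Gamma_+)^{-1}\preceq C_R\preceq(\Lambda+\Gamma_-)^{-1}.$$

The state density at $\Phi_t(z)$ is $p_{R_t}(x_t)/\det A_t$. State densities converge locally uniformly to $f$, and $\det A_t\sqrt{\det\Lambda_t}=\det B_t\to1$. Hence (2.2) yields

$$\log\frac{f(T_Fz)}{\varphi(z)}=\frac12\lim_{t\to1}\Bigl\{\log\det\Lambda_t-\int_0^t\operatorname{tr}(\dot\Lambda C_R)\Bigr\}.$$

Because $\dot\Lambda\succeq0$, the covariance bounds may be inserted in the integral, where they become derivatives of $\log\det(\Lambda+\Gamma_\pm)$. As $\Lambda_t^{-1}\to0$, the right side lies between $\frac12\log\det\Gamma_-$ and $\frac12\log\det\Gamma_+$. The normalizing factor $\mathbb Ee^{-\frac12\sin Z_1}$ has logarithm in $[-\frac12,\frac12]$. Substituting $f$ gives (2.4) with constant $2+\log2$.

*A distant coupling.* Put $k=\lfloor\frac14\log_2d\rfloor$ and $\Xi=|H/d|^2$. The density of $\Xi$ is at most $e$ times that of $\chi_d^2$, so it is $O(d^{-1/2})$. Split the line into $2^k$ intervals of equal probability for $\Xi$, and label them bijectively by sign vectors $\beta(\cdot)\in\{\pm1\}^k$. With $G\sim\gamma$ independent of $H$, set $\bar Z_j=\beta_j(\Xi)|G_j|$ for $j\le k$ and $\bar Z_j=G_j$ otherwise. Then $\bar Z\sim\gamma$. Let $\pi=\mathcal L(\bar Z,H)$.

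Suppose $(Z',H')\sim\pi_F$ is coupled to $(\bar Z,H)$ at squared cost at most $k$; a larger cost already gives the claim. By Cauchy–Schwarz,

$$\mathbb E\bigl|\Xi-|H'/d|^2\bigr|=O(\sqrt{k/d}).$$

With (2.4), this gives $|\Xi-|Z'|^2|\le4$ with probability $1-o(1)$. The probability that $\Xi$ is within $4$ of an interval endpoint is $O(2^kd^{-1/2})=o(1)$. Thus $\beta(\Xi)=\beta(|Z'|^2)$ with probability $1-o(1)$, uniformly in $F$. On that event, for $j\le k$,

$$|\bar Z_j-Z_j'|^2\ge Z_j'^2\,\mathbf 1\{\operatorname{sign}Z_j'\ne\beta_j(|Z'|^2)\}.$$

The sign of $Z_j'$ is independent of $(|Z_j'|,|Z'|)$, so the right side has expectation $\frac12$. By Cauchy–Schwarz the exceptional event removes only $o(1)$ of it. The total cost is at least $(\frac12-o(1))k$, which exceeds $\frac16\log d$ for large $d$. □
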